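# Byzantine-Robust Federated Learning: Impact of Showing Each Client a Second Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust federated learning with client subsampling draws, in every round, a cohort large enough to contain an honest majority. When a fraction $1/2+\eta$ of the clients is honest, $T$ rounds then cost about $T/\eta^2$ participations. We ask whether this price must be paid in every round. The answer depends on the number $M$ of models that a sampled client is shown.

For smooth non-convex losses and $M=1$, every server needs $\widetilde\Omega(T/\eta^2)$ participations. For $M=2$, the optimal cost is $\widetilde\Theta(T+1/\eta^2)$: one majority vote suffices for the whole training run.

We also determine which honest fractions $\alpha$ can be tolerated for each $M$ when the server may output a list of models. A list of size independent of $T$ suffices exactly when $\alpha>1/(M+1)$. Polynomial list size and cost suffice exactly when $\alpha>2^{-M}$.

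## 1 Introduction

In cross-device federated learning (FL), a server trains a model by repeatedly sampling clients from a population so large that it rarely meets one twice. Some clients may be Byzantine and answer arbitrarily. Allouah et al. (2024) analyze $\mathsf{FedRo}$, in which each sampled client performs $K$ local steps from the current model and the server aggregates the results robustly.

Their analysis needs an honest majority in every cohort. With $b$ Byzantine clients out of $n$, this leads to a cohort size of about
$$\hat n_{th}\approx D\!\left(\tfrac12,\tfrac bn\right)^{-1}\ln\frac{T}{1-p},$$
where $D$ is the Bernoulli Kullback–Leibler divergence and $p$ is the success probability. If $b/n=1/2-\eta$, the first factor is of order $\eta^{-2}$. It is the cost of learning which of two nearly equal camps is the larger, and $\mathsf{FedRo}$ pays it $T$ times.

*Must the server find the honest majority again in every round?*

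**Key results.** Let $T=L\Delta_0/\varepsilon$ be, up to a constant, the number of steps in which gradient descent reaches $\|\nabla F\|^2\le\varepsilon$. We let each sampled client work on $M$ models of the server's choice. $\mathsf{FedRo}$ has $M=1$. At honest fraction $1/2+\eta$, the optimal number of participations is
$$\widetilde\Theta\!\left(T/\eta^{2}\right)\ \text{ if } M=1,\qquad\qquad \widetilde\Theta\!\left(T+1/\eta^{2}\right)\ \text{ if } M=2 .$$
The first bound applies to every server, whatever memory, clipping or aggregation it uses. The second is attained with stateless, uniformly sampled clients.

These are instances of a general picture. Let $\alpha$ be the honest fraction, and let the server output a list that must contain an $\varepsilon$-stationary point. For fixed $M$ and $\alpha$, there are three regimes.

| Honest fraction | List size | Participations |
|---|---|---|
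| $\alpha>\frac1{M+1}$ | $\lfloor1/\alpha\rfloor$ suffices | $O(T\ln T)$ suffice |
| $2^{-M}<\alpha\le\frac1{M+1}$ | $\Omega(\sqrt T)$ is needed, $O(T^{M-1})$ suffices | $O(T^M\ln T)$ suffice |
| $\alpha\le2^{-M}$ | $\exp(T^{\Omega(1)})$ is needed, or else | $\exp(T^{\Omega(1)})$ are needed |

At $M=1$ both thresholds equal $1/2$. A second model moves them to $1/3$ and $1/4$, so that $\alpha=1/2$ is no longer critical.

**Comparison with prior work.** Allouah et al. (2024, Lemma 3) prove a necessary condition on the cohort size. It concerns the event that all cohorts have an honest majority, and it stays bounded as $\eta\to0$. Malinovsky et al. (2024) and Otsuka et al. (2026) show that this event is not needed. The former clip gradient differences and use occasional large cohorts, and the latter cache a momentum for each of the $n$ clients. To our knowledge, no previous work proves a lower bound of order $T/\eta^2$ for all servers, or avoids this product at a cost independent of $n$.

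Outputting a list is the standard remedy for a dishonest majority (Charikar et al., 2017). Liu et al. (2024) maintain a list of models and repeatedly drop the one with the fewest votes. We borrow this elimination rule. Their clients vote by comparing the losses of all listed models, and their analysis is for homogeneous, strongly convex losses. Our clients are heterogeneous and vote through gradients at $M$ points.

The closest precedent for the threshold $2^{-M}$ is due to Meister and Valiant (2018). They recover binary variables from evaluators who each report on $M$ of them, using the fact that a pattern rarer than $\alpha$ must be false. Our upper bound carries this idea over to trees of optimization trajectories. The main work is the converse, which needs a smooth loss whose stationary points encode many secret bits, while its gradient at any one place reveals only one.

**Paper outline.** Section 2 defines the model. Section 3 presents the algorithm and Section 4 its guarantees. Section 5 gives the lower bounds. Proofs are in the appendices.

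## 2 Problem Statement

There are $n$ clients, and a set $\mathcal H$ of at least $\alpha n$ of them is honest, where $0<\alpha<1$. Honest client $i$ has the loss $f^{(i)}(x)=\mathbb E_{\xi\sim\mathcal D^{(i)}}f(x,\xi)$ on $\mathbb R^d$. The objective is $F=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}f^{(i)}$, and the initial model satisfies $F(x_0)-\inf F\le\Delta_0$.

**Assumptions.** We use those of Allouah et al. (2024).

1. Each $\nabla f^{(i)}$ is $L$-Lipschitz.
2. Stochastic gradients are unbiased and have variance at most $\sigma^2$.
3. For all $x$, $\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla f^{(i)}(x)-\nabla F(x)\|^2\le\zeta^2$.

We write $\nu^2:=\zeta^2+\sigma^2/K$ and $T:=L\Delta_0/\varepsilon$, and assume $T\ge2$.

A *local run* consists of $K$ stochastic gradient steps from a given model, with a step-size $\gamma_c\in[0,1/(16LK)]$, as in the analysis of $\mathsf{FedRo}$. A *task* specifies up to $M$ local runs. The starting model and step-size of each run may depend on the results of the earlier ones.

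In one *participation*, the server sends a task to a client drawn uniformly and independently. An honest client returns all the stochastic gradients it computed, and a Byzantine client returns anything. An *$M$-model algorithm* is any randomized, adaptive server that interacts in this way. Its *cost* $Q$ is its maximum number of participations. Our lower bounds also hold when cohorts are drawn without replacement.

**Definition 1.** An algorithm is *$(\alpha,\varepsilon,\ell)$-resilient with probability $p$* if, for every $n$, every $d$, every instance as above and every Byzantine behavior, it outputs at most $\ell$ models, and with probability at least $p$ one of them satisfies $\|\nabla F(x)\|^2\le\varepsilon$.

The usual goal is $\ell=1$. Requiring the same cost for every $n$ expresses the cross-device regime.

## 3 Robust Federated Learning with Runoffs

When a cohort is split, our algorithm, $\mathsf{FedRunoff}$, follows every plausible gradient. It therefore grows a tree of trajectories, which it prunes by questioning later clients about the places where the trajectories parted.

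Fix an integer $m$ with $1/\alpha<m\le2^M$, and set
$$\gamma:=\alpha-1/m,\qquad r:=\sqrt\varepsilon/(48m).$$
A client's *estimate* at $x$ is the average of the $K$ gradients of a run from $x$ with $\gamma_c=0$. Each node $v$ of the tree holds a model $x_v$. There are two kinds of rounds, each with a fresh cohort of $\hat n$ clients.

**Polls.** To poll a live leaf $v$, the server collects the cohort's estimates at $x_v$. An estimate is *heavy* if more than $\hat n/m$ estimates lie within $2r$ of it. The *regions* are the connected components of the union of the closed balls of radius $2r$ around heavy estimates.

The node $v$ ceases to be live and receives one live child per region. For each region, the server picks a point $g$ in it. If $\|g\|\le\frac34\sqrt\varepsilon$, the child is *final* and holds $x_v$. Otherwise it holds $x_v-g/L$.

**Runoffs.** A *fork* of a set $\mathcal S$ of live leaves is a node with at least two children that lead to $\mathcal S$. The set is *admissible* if $|\mathcal S|=m$ and each of its leaves has at most $M$ forks above it.

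In a runoff on $\mathcal S$, each client walks from the root towards $\mathcal S$. At a fork $v$, it computes its estimate at $x_v$ and moves to the child whose region contains the estimate. It abstains if no such child leads to $\mathcal S$, and otherwise votes for the leaf it reaches. The server deletes a leaf with the fewest votes.

> **Algorithm 1: $\mathsf{FedRunoff}$**
>
> Start with one live leaf holding $x_0$. Repeat $\lfloor11T\rfloor+1$ times:
> 1. Poll each leaf that is currently live and not final.
> 2. While an admissible set exists, hold a runoff on one.
>
> Output the models of the live final leaves.

For $M=2$ and $m=3$, the server carries at most two trajectories from one iteration to the next. When a third appears, it asks a cohort for gradients at the at most two forks. The correct trajectory receives nearly half of the votes or more, while the last one receives at most a third. This margin does not shrink with $\eta$.

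## 4 Theoretical Analysis

### 4.1 Sufficient Condition on $\hat n$

Call a client *accurate* at $x$ if it is honest and its estimate at $x$ is within $r$ of $\nabla F(x)$.

**Lemma 1.** *Suppose $\varepsilon\ge5000\,m^2M\nu^2/\gamma$. Fix at most $M$ models and draw a cohort. With probability at least $1-e^{-\hat n\gamma^2/2}$, more than $\hat n/m$ of its members are accurate at all of these models.*

### 4.2 Convergence of $\mathsf{FedRunoff}$

**Theorem 1.** *Let $1/\alpha<m\le2^M$ and $\varepsilon\ge5000\,m^2M\nu^2/\gamma$. Set*
$$\ell=\begin{cases}m-1&\text{if }m\le M+1,\\(13mT)^{M-1}&\text{otherwise,}\end{cases}\qquad R=12m\ell T,\qquad\hat n=\left\lceil\frac2{\gamma^2}\ln\frac R{1-p}\right\rceil.$$
*Then $\mathsf{FedRunoff}$ is an $M$-model algorithm that uses at most $R$ cohorts and is $(\alpha,\varepsilon,\ell)$-resilient with probability $p$.*

Taking $m=\lfloor1/\alpha\rfloor+1$ gives the upper bounds in the table. With an honest majority, it is better to take $m=3$ and to decide between the last two trajectories at the very end.

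**Corollary 1.** *There is a universal constant $C_0$ such that the following holds. If $\alpha=1/2+\eta$, $p\ge1/2$ and $\varepsilon\ge C_0\nu^2/\eta$, then some $2$-model algorithm is $(\alpha,\varepsilon,1)$-resilient with probability $p$ at cost*
$$O\!\left(T\ln\frac T{1-p}+\frac1{\eta^2}\ln\frac1{1-p}\right).$$

An error of order $\frac b{n-2b}\zeta^2$ is unavoidable even with full participation (Allouah et al., 2023). The term $\zeta^2/\eta$ in the condition on $\varepsilon$ is thus of optimal order for $\eta\le1/4$.

## 5 On the Choice of $M$

### 5.1 Threshold for Polynomial Cost

Define
$$I_M(\alpha):=\frac{(2^M\alpha-1)_+^2}{2^M-1}.$$

**Theorem 2.** *There is a universal constant $C_1$ such that the following holds. Let $\sigma>0$. If an $M$-model algorithm of cost $Q\ge1$ is $(\alpha,\varepsilon,\ell)$-resilient with probability $1/2$, even only on instances with $\zeta=0$, then*
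$$I_M(\alpha)\,Q+\ln\ell\ \ge\ \frac T{\Lambda^{36}}-3\Lambda,\qquad\Lambda:=\Big\lceil C_1\ln\!\big(2QMKT(1+\varepsilon/\sigma^2)\big)\Big\rceil.$$

The noise level and the number of local steps enter only through the logarithm $\Lambda$. We have not optimized its exponent.

If $\alpha\le2^{-M}$, then $I_M(\alpha)=0$. For fixed $M$, $K$ and $\varepsilon/\sigma^2$, the theorem then gives $\max\{Q,\ell\}\ge\exp(\Omega(T^{1/37}))$. Since $I_1(1/2+\eta)=4\eta^2$, it also answers our opening question.

**Corollary 2.** *Let $\alpha=1/2+\eta$ with $0<\eta\le1/4$, let $\sigma>0$, and let $\varepsilon\ge C_0\nu^2/\eta$. The optimal cost of $(\alpha,\varepsilon,1)$-resilience with probability $0.9$ is $\widetilde\Theta(T/\eta^2)$ for $M=1$ and $\widetilde\Theta(T+1/\eta^2)$ for $M=2$. The notation hides powers of $\ln(KT(1+\varepsilon/\sigma^2)/\eta)$.*

### 5.2 Threshold for Bounded Lists

**Theorem 3.** *Let $\alpha\le1/(M+1)$. If an $M$-model algorithm of any finite cost is $(\alpha,\varepsilon,\ell)$-resilient with probability $1/2$, then $\ell\ge\frac12\lfloor\sqrt T/6\rfloor$. This holds even for $d=1$ and $\sigma=\zeta=0$.*

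## 6 Conclusion

With one model per client, the cost $\eta^{-2}$ per round of $\mathsf{FedRo}$ is necessary, up to logarithms, for every server. With two models, it is paid once. In general, $M$ models move the critical honest fraction to $1/(M+1)$ for bounded lists and to $2^{-M}$ for polynomial ones.

These are worst-case results, and we report no experiments. The lower bounds concern large populations whose clients report gradients, not loss values. Theorem 2 also uses a very high dimension and a small positive noise. The exact exponent of the list size in the middle regime remains open.

# Appendix

## Organization

Appendix A analyzes $\mathsf{FedRunoff}$. Appendix B proves Theorem 2. Appendix C proves Corollary 2 and Theorem 3.

## A Convergence Proof

### A.1 Proof of Lemma 1

By Assumptions 2 and 3, the estimate of a uniformly random honest client at a fixed model has mean squared error at most $\nu^2$. By Markov's inequality and a union bound, a sampled client is accurate at all the models with probability at least
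$$\alpha(1-M\nu^2/r^2)\ge\alpha-\gamma/2=1/m+\gamma/2.$$
Hoeffding's inequality concludes the proof. ∎

### A.2 Proof of Theorem 1

**Regions.** Each region contains more than $\hat n/m$ estimates, so a node has at most $m-1$ children.

Take a maximal set of heavy estimates at pairwise distances greater than $4r$. Their balls of radius $2r$ are disjoint, so there are at most $m-1$ of them. Their balls of radius $6r$ cover all regions. Being connected, each region has diameter at most $12mr=\sqrt\varepsilon/4$.

**Size of the tree.** We bound the number of live leaves after each iteration. A set of $m$ leaves has at most $m-1$ forks. If $m\le M+1$, every such set is admissible, so at most $m-1$ leaves remain.

For general $m$, we count as Ehrenfeucht and Haussler (1989) do for trees of bounded rank. A *pattern of depth $0$* is a live leaf. A *pattern of depth $j$* consists of two patterns of depth $j-1$ in the subtrees of distinct children of one node. A pattern of depth $M$ has $2^M\ge m$ leaves, and any $m$ of them are admissible. Hence no such pattern remains.

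Let $\ell_j(t)$ be the largest number of live leaves in a tree of height at most $t$ with no pattern of depth $j$. Then $\ell_1(t)=\ell_j(0)=1$. At most one child of the root has a pattern of depth $j-1$ in its subtree, so
$$\ell_j(t)\le\ell_j(t-1)+m\,\ell_{j-1}(t-1).$$
By induction, $\ell_j(t)\le(1+mt)^{j-1}$. The height is at most $12T$, so at most $(13mT)^{M-1}$ leaves remain.

An iteration therefore uses at most $\ell$ polls and $(m-1)\ell$ runoffs. The total is at most $R$ cohorts.

**The correct leaf survives.** We designate one live leaf as *correct*, starting with the root. When the correct leaf is polled, apply Lemma 1 to its model. When it takes part in a runoff, apply Lemma 1 to the models of the forks above it, regarding each client's estimates there as drawn in advance. These models are determined before the cohort is drawn. With probability at least $p$, the conclusion of Lemma 1 holds every time. Assume that it does.

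When the correct leaf $v$ is polled, every accurate estimate is heavy. So one region contains the whole ball $B(\nabla F(x_v),r)$, and we designate its child as the correct leaf.

In a runoff involving the correct leaf, every client accurate at the forks above that leaf votes for it. It receives more than $\hat n/m$ votes, whereas the deleted leaf receives at most $\hat n/m$. So it is never deleted.

**Descent.** Along the correct path, $\|g-\nabla F(x_v)\|\le\sqrt\varepsilon/4$. If the child is final, then $\|\nabla F(x_v)\|\le\sqrt\varepsilon$. Otherwise, smoothness gives
$$F(x_v-g/L)\le F(x_v)-\frac{\|g\|\,(\|g\|-\sqrt\varepsilon/2)}{2L}\le F(x_v)-\frac{3\varepsilon}{32L}.$$
This happens at most $32T/3<11T$ times, so the correct leaf ends up final. ∎

### A.3 Proof of Corollary 1

Apply Theorem 1 with $M=2$, $m=3$ and failure probability $(1-p)/2$. Here $\gamma\ge1/6$ and $\ell=2$.

If two final leaves remain, hold one more runoff at their fork, with $\lceil2\eta^{-2}\ln\frac2{1-p}\rceil$ clients. For $C_0$ large enough, $\nu^2/r^2\le\eta/2$. Each client is then accurate at the fork with probability at least $1/2+\eta/2$. By Hoeffding's inequality, the correct leaf receives a strict majority, except with probability $(1-p)/2$. ∎

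## B Proof of Theorem 2

### B.1 Basic definitions and notations

In all our lower bounds, the honest set is a uniformly random set of $\lceil\alpha n\rceil$ clients with identical data distributions. Let $n\to\infty$ with $Q$ fixed. Up to a vanishing total variation error, no client is drawn twice, and participants are honest independently with probability $\alpha$, regardless of their identities. It therefore suffices to bound the success probability of every algorithm in this limit model.

The letters $c,C$ denote positive universal constants that may change between occurrences. The integer $\Lambda$ exceeds a sufficiently large universal constant. We fix $J\in[3\Lambda,e^\Lambda]$ and set
$$N=\lceil e^{2\Lambda}\rceil,\qquad H=\Lambda(N+1),\qquad Y=\prod_{k=1}^N[-e^{-\Lambda k},e^{-\Lambda k}],\qquad\Omega=[0,H]\times Y.$$
The secret $\theta$ is uniform on $\{\pm1\}^N$, and $\theta_0:=1$.

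### B.2 Skeleton of the proof

The first lemma gives losses whose stationary points are hard to guess, and whose gradient elsewhere is almost determined by a single bit of $\theta$.

**Lemma 2.** *There exist a dimension $d$, functions $F_\theta$ on $\mathbb R^d$ and sets $W_\theta\subset\mathbb R^d$, together with a point $z_0$, a map $k:\mathbb R^d\to\{0,\dots,N\}$ and vector fields $g_{+1},g_{-1}$ that do not depend on $\theta$, such that:*

- *(a) $F_\theta$ is $\Lambda^{24}$-smooth and $F_\theta(z_0)-\inf F_\theta\le\Lambda^2J$.*
- *(b) $\mathbb P_\theta[z\in W_\theta]\le e^{-J}$ for every $z$.*
- *(c) If $z\notin W_\theta$, then $\|\nabla F_\theta(z)\|>\Lambda^{-5}$ and $\|\nabla F_\theta(z)-g_{\theta_{k(z)}}(z)\|\le e^{-\Lambda/7}$.*
- *(d) $\|g_{\pm1}\|\le\Lambda^7$, and $g_{+1}=g_{-1}$ where $k=0$. On any ball of radius $1/8$, the map $k$ takes at most one nonzero value.*

The second lemma hides the small discrepancy in (c) inside the gradient noise. It is a randomized relative of a theorem of Alberti (1991).

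**Lemma 3.** *Let $F$ be $L$-smooth, let $g$ be a measurable vector field with $\|g-\nabla F\|\le\delta$, and let $q\in(0,1)$. Take a uniformly shifted grid of cubes of diameter $\delta/L$, and let $[z]$ be the center of the cube containing $z$. There is a random differentiable function $f(\cdot,\xi)$, whose seed $\xi$ includes the grid, such that for every $z$,*
$$\mathbb Ef(z,\xi)=F(z),\qquad\mathbb E\nabla f(z,\xi)=\nabla F(z),$$
$$\|\nabla f(z,\xi)-\nabla F(z)\|\le11\delta/q,\qquad\mathbb P\big[\nabla f(z,\xi)\ne g([z])\big]\le q.$$

### B.3 Combining all (proof of Theorem 2)

Let $J=T/\Lambda^{36}$, which is at most $e^\Lambda$. If $J<3\Lambda$, there is nothing to prove. Otherwise, rescale arguments and values so that $L=\Lambda^{24}$ and $\varepsilon=\Lambda^{-10}$. This preserves $T$, the ratio $\varepsilon/\sigma^2$ and the step-size constraint, and it gives $\Delta_0=\Lambda^2J$. Translate so that $x_0=z_0$.

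**Honest clients.** Apply Lemma 3 to $F_\theta$ with $\delta=e^{-\Lambda/7}$ and $q=1/(4QMK)$. Take $g(z)=g_{\theta_{k(z)}}(z)$ outside $W_\theta$, and $g=\nabla F_\theta$ on $W_\theta$. For $C_1$ large enough, $11\delta/q\le\sigma$. All honest clients use this sample loss, so Assumptions 1–3 hold with $\zeta=0$.

Fix a task and the grids of its at most $MK$ gradient evaluations. For $a\in\{\pm1\}^M$, let $\mathrm{tr}(a)$ be the transcript in which run $j$ uses the gradient $g_{a_j}([z])$ at each of its points $z$.

By (d) and the step-size constraint, all centers used by run $j$ lie within $1/8$ of its starting model. Let $k_j$ be the nonzero value of $k$ on that ball, or $0$ if there is none. It depends only on the task, the grids and $a_1,\dots,a_{j-1}$. So we can define $a^*$ recursively by $a^*_j=\theta_{k_j}$.

An honest client returns $\mathrm{tr}(a^*)$ unless a center of that transcript lies in $W_\theta$, or one of the exceptional events of Lemma 3 occurs.

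**Byzantine clients.** Let $\lambda=(2^M\alpha-1)_+/(2^M-1)$, and consider the law
$$\mu=\lambda\,\delta_{a^*}+(1-\lambda)\,\mathrm{Unif}(\{\pm1\}^M).$$
It satisfies $\mu(a^*)=\max\{\alpha,2^{-M}\}\ge\alpha$. A Byzantine client draws its own grids, draws $a$ from $(\mu-\alpha\delta_{a^*})/(1-\alpha)$, and returns $\mathrm{tr}(a)$.

**Change of measure.** Let $\mathbb P_1$ be the experiment in which honest clients always return $\mathrm{tr}(a^*)$. In it, each participant returns $\mathrm{tr}(a)$ with $a\sim\mu$. Let $\mathcal W$ be the event that an output model, or a center in one of the transcripts, lies in $W_\theta$. By (c) and the coupling above,
$$\tfrac12\le QMKq+\mathbb P_1(\mathcal W),\qquad\text{so}\qquad\mathbb P_1(\mathcal W)\ge\tfrac14.$$

Let $\mathbb P_0$ be the experiment in which every string $a$ is uniform. There, the centers and outputs are independent of $\theta$. By (b),
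$$\mathbb P_0(\mathcal W)\le(QMK+\ell)\,e^{-J}.$$

View both experiments as laws of $\theta$, the server's coins, the grids and the strings. Their likelihood ratio is a product of at most $Q$ factors $2^M\mu(a)$. Under $\mathbb P_0$, each factor has conditional second moment $1+\lambda^2(2^M-1)=1+I_M(\alpha)$. By the Cauchy–Schwarz inequality,
$$\tfrac1{16}\le(QMK+\ell)\,e^{-J+I_M(\alpha)Q}.$$
Hence $I_M(\alpha)Q+\ln\ell\ge J-\ln(32QMK)\ge J-3\Lambda$. ∎

### B.4 Proof of the lemmas

We first build the landscape in hyperbolic space, and then transfer it to Euclidean space.

#### A landscape in hyperbolic space

Give points $(\tau,y)\in\mathbb R\times\mathbb R^N$ the metric $d\tau^2+e^{2\tau}\|dy\|^2$. This is the half-space model of hyperbolic space, with height $e^{-\tau}$. On points $\omega=(s,\tau,y)$ we add $ds^2$, and we write $|v|$ for the norm of a tangent vector. Within distance $1$ of a given point, the metric is comparable, up to universal constants, to its value at that point.

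For $y\in Y$, let $u_k=e^{\Lambda k}y_k\in[-1,1]$. For $\vartheta\in[-1,1]^N$, define
$$S=24\Lambda\sum_{k=1}^N\chi(\tau-\Lambda k)\,(1-\vartheta_ku_k),\qquad\chi(t)=\min\{1,t_+\}^2.$$
Thus a wrong guess of $\vartheta_k$ is charged at depth $\tau\approx\Lambda k$. At greater depths the charge persists, but its gradient decays exponentially. Set
$$V_0=S-\tau,\qquad V_1=5H-\tau,\qquad V_2=2H+\tau,\qquad V_3=S+H+\tau.$$

On $\mathbb R\times\Omega$, let $U_\vartheta$ equal $V_{i\bmod4}$ at $s=iH$ for $i\in\mathbb Z$, and interpolate linearly in $s$. We call $[iH,(i+1)H]$ a segment of *type* $i\bmod4$. The cycle in $s$ sends a point that reaches depth $H$ with many wrong guesses back to depth $0$, so that it is never stationary.

We can write $U_\vartheta=A(s)S+B(s)\tau+E(s)$, where $A\in[0,1]$, $|B|\le1$ and $|A'|,|B'|\le2/H$. Moreover, $B=-1$ on segments of type 0 and $B=1$ on segments of type 2. Almost everywhere,
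$$0\le S\le48H,\qquad0\le\partial_\tau S\le96\Lambda,\qquad e^{-\tau}\|\nabla_yS\|\le48\Lambda.$$
Hence $S$ and $U_\vartheta$ change by at most $C\Lambda$ per unit length along any path in $\mathbb R\times\Omega$.

Call $y$ *ordinary* for $\theta$ if $|\sum_{j\le i}\theta_ju_j|\le2\sqrt{Ji}$ for all $i\le N$. By Hoeffding's inequality, every $y$ satisfies
$$\mathbb P_\theta[y\text{ is not ordinary}]\le2Ne^{-2J}\le e^{-J}.\tag{1}$$
Let $k(\tau)$ be the index $k\in\{1,\dots,N\}$ with $|\tau-\Lambda k|\le\Lambda/3$, or $0$ if there is none. Let $\mathbf e_k$ denote the basis vectors of $\mathbb R^N$, with $\mathbf e_0=0$.

**Lemma 4.** *Let $\omega_0=(s_0,\tau_0,y_0)\in\mathbb R\times\Omega$ with $y_0$ ordinary for $\theta$, and let $k=k(\tau_0)$.*

- *(i) Within distance $1$ of $\omega_0$, we have $U_\theta>-\Lambda^2J/2$.*
- *(ii) On the same set, $U_\theta-U_{\theta_k\mathbf e_k}$ has oscillation at most $C\Lambda e^{-\Lambda/3}$.*
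- *(iii) There is a vector $v$, with $|v|\le1$ at $\omega_0$, such that for every $\omega\in\mathbb R\times\Omega$ within $\Lambda^{-2}$ of $\omega_0$ and all small $t>0$, we have $\omega+tv\in\mathbb R\times\Omega$ and $U_\theta(\omega+tv)\le U_\theta(\omega)-t\Lambda^{-3}$.*

*Proof.* (i) Let $i$ be the number of indices $j$ with $\Lambda j+1\le\tau_0$. Then $\tau_0\le\Lambda(i+2)$, and $S\ge24\Lambda(i-2\sqrt{Ji})$ at $\omega_0$. So at $\omega_0$,
$$V_0\ge\Lambda(23i-48\sqrt{Ji}-2)\ge-C\Lambda J.$$
The functions $V_1,V_2,V_3$ are nonnegative, and $U_\theta$ changes by at most $C\Lambda$ within distance $1$. This proves (i). The same bound on $S$, with $i=N$, shows that $S\ge6H$ within distance $1$ of $\omega_0$ whenever $\tau_0\ge H-1$.

(ii) On this set the difference equals $-24\Lambda A(s)\sum_j\theta_ju_j$, where the sum is over the indices with $\Lambda j<\tau_0-\Lambda/3$. Each $u_j$ varies by at most $Ce^{\Lambda j-\tau_0}$, so the sum varies by at most $Ce^{-\Lambda/3}$. At $\omega_0$ its absolute value is at most $2\sqrt{JN}$. The variation of $A$ therefore contributes at most $C\Lambda\sqrt{JN}/H\le Ce^{-\Lambda/2}$.

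(iii) On segments of types $0,1,2,3$, the derivative $\partial_sU_\theta$ equals, respectively,
$$5-S/H,\qquad2\tau/H-3,\qquad S/H-1,\qquad-1-2\tau/H.$$
The second and fourth are at most $-1$. So is the first when $\tau_0\ge H-1$. So is the third when $\tau_0\le1$, since then $S=0$ nearby. Increasing $s$ therefore works, except in two cases.

*Case 1: $s_0$ is within $1$ of a segment of type 2, and $\tau_0>1$.* Here $B\ge1/2$ and $S$ is nondecreasing in $\tau$, so decreasing $\tau$ works.

*Case 2: $s_0$ is within $1$ of a segment of type 0, and $\tau_0<H-1$.* Here $B\le-1/2$. If no index $j\in\{1,\dots,N\}$ has $|\tau_0-\Lambda j|\le2$, then $S$ is locally constant in $\tau$, and increasing $\tau$ works.

Otherwise, consider the three numbers $A$, $\tau-\Lambda j$ and $1-\theta_ju_j$. Each varies by at most $C\Lambda^{-2}$ on the neighborhood. The right derivative of $AS$ in $\tau$ is $48\Lambda$ times their product if $0\le\tau-\Lambda j<1$, and is $0$ otherwise.

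If one of the three is at most $1/(1000\Lambda)$ at $\omega_0$, this derivative is at most $48\cdot2/500<1/4$ on the neighborhood, and increasing $\tau$ works. If not, all three are at least $1/(2000\Lambda)$ on the neighborhood. Moving $y$ along $\theta_je^{-\tau_0}\mathbf e_j$ is then feasible, and has slope
$$-24\Lambda A\,\chi(\tau-\Lambda j)\,e^{\Lambda j-\tau_0}\le-c\Lambda^{-2}.\qquad∎$$

#### An embedding into Euclidean space

**Lemma 5.** *There exist a dimension $d'$, a $C^2$ map $\Phi:\Omega\to\mathbb R^{d'}$ and a map $\pi:\mathbb R\times\mathbb R^{d'}\to\Omega$ with the following properties. Write $P_y(\tau,x)=\|x-\Phi(\tau,y)\|$ and $P=\min_{y\in Y}P_y$.*

- *(i) The coordinate derivatives satisfy $\|D\Phi[v]\|\le\Lambda|v|$ and $\|D^2\Phi[v,v']\|\le\Lambda|v||v'|$.*
- *(ii) The map $\pi$ is $\Lambda$-Lipschitz into the hyperbolic distance, and $\pi(\tau,\Phi(\tau,y))=(\tau,y)$.*
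- *(iii) Let $\tau\in[0,H]$ and $P(\tau,x)>0$. There is $v=(v_\tau,v_x)$ with $\|v\|\le1$ such that $\partial_vP_y(\tau,x)\le-1/\Lambda$ for all $y$ with $P_y\le2P$. Moreover, $v_\tau\le0$, and $v_\tau=0$ if $\tau\le1$.*

*Proof.* Consider the feature map $\psi(y)=e^{\mathrm i\langle\cdot,y\rangle}$, with values in $L^2$ of the standard Gaussian measure, viewed as a real Hilbert space. It has norm $1$, its first and second derivatives have norm at most $2$, and
$$\|\psi(y)-\psi(y')\|^2=2-2e^{-\|y-y'\|^2/2}.$$
On the compact convex set $e^HY$, its difference quotients form a relatively compact set. So a suitable finite-rank orthogonal projection of $\psi$ gives a map $\phi$ on $e^HY$ with the same upper bounds and
$$\tfrac12\min\{1,\|y-y'\|\}\le\|\phi(y)-\phi(y')\|\le2\min\{1,\|y-y'\|\}.$$

Fix a nondecreasing $C^2$ function $w$ with $w(t)=0$ for $t\le0$ and $w(t)=\sqrt t$ for $t\ge1$. These weights come from the tree embedding of Bourgain (1986). Define
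$$\Phi(\tau,y)=\big(w(\tau+1-i)\,\phi(e^iy)\big)_{i=0}^H.$$

(i) Summing squares over $i$ gives
$$\|\partial_\tau\Phi\|\le C\sqrt{\ln H}\le C\sqrt\Lambda,\quad\|\partial^2_\tau\Phi\|\le C,\quad\|\partial_y\Phi\|,\|\partial_\tau\partial_y\Phi\|\le Ce^\tau,\quad\|\partial_y^2\Phi\|\le Ce^{2\tau}.\tag{2}$$

(ii) For $y,y'\in Y$, let $\Gamma=\|\Phi(\tau,y)-\Phi(\tau,y')\|$ and $l=\ln(1+e^\tau\|y-y'\|)$. We claim that
$$cl\le\Gamma\le Cl,\qquad\partial_\tau\Gamma^2\ge c\min\{\Gamma,\Gamma^2\}.\tag{3}$$
With $\delta_i=\|\phi(e^iy)-\phi(e^iy')\|$, we have
$$\Gamma^2=\sum_iw(\tau+1-i)^2\delta_i^2,\qquad\partial_\tau\Gamma^2\ge\sum_{0\le i\le\tau}\delta_i^2.$$
If $e^\tau\|y-y'\|\le1$, both sums are of order $e^{2\tau}\|y-y'\|^2$, hence of order $l^2$. Otherwise, $\delta_i$ is of order $1$ for $\lfloor\ln(1/\|y-y'\|)\rfloor\le i\le\lfloor\tau\rfloor$, and decays geometrically below this range. The range consists of nonnegative indices because $\operatorname{diam}Y\le1$, and their number is of order $l$. The two sums are then of orders $l^2$ and $l$. This proves (3).

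The hyperbolic distance between $(\tau,y)$ and $(\tau,y')$ is $2\operatorname{arsinh}(e^\tau\|y-y'\|/2)\le2l$. By (2) and (3), the map $(\tau,\Phi(\tau,y))\mapsto(\tau,y)$ is therefore $C\sqrt\Lambda$-Lipschitz. It takes values in
$$\Omega'=\{(\tau,y):\ y\in Y,\ \tau\le H,\ e^{-2\tau}+\|y\|^2\le4\}.$$
This set is an intersection of closed hyperbolic half-spaces and a horoball, hence a complete CAT(0) space.

Every Lipschitz map from a subset of Euclidean space into a complete CAT(0) space extends to the whole space with the same constant (Lang and Schroeder, 1997). Take such an extension, and then replace $\tau$ by $\max\{\tau,0\}$. Since $\tau\ge-\ln2$ on $\Omega'$, this at most doubles lengths. The result is $\pi$.

(iii) Let $Y_0=\{y:P_y\le2P\}$ and $\Phi_y=\Phi(\tau,y)$. We have
$$P_y\nabla P_y=\big(\langle\Phi_y-x,\partial_\tau\Phi_y\rangle,\ x-\Phi_y\big).$$
It suffices to find an allowed $v$ whose inner product with each of these vectors, for $y\in Y_0$, is at most $-2P/\Lambda$. By the minimax theorem, it suffices to do so for each convex combination of them. So let $y$ be a random element of $Y_0$. If $\|x-\mathbb E\Phi_y\|\ge2P/\Lambda$, a move in $x$ alone works. Assume the contrary.

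Let $\kappa=e^\tau\operatorname{diam}Y_0$. Taylor's formula and (2) give $\|\mathbb E\Phi_y-\Phi(\tau,\mathbb Ey)\|\le C\kappa^2$. Since $\mathbb Ey\in Y$, we get $P\le2P/\Lambda+C\kappa^2$, so $0<P\le C\kappa^2$.

All pairs in $Y_0$ have $\Gamma\le4P$, so (3) gives $\ln(1+\kappa)\le CP$. Together, these inequalities force $\kappa\ge c$ and $P\ge c$. Since $\kappa\le3e^{\tau-\Lambda}$, we also get $\tau>1$.

Let $y'$ be an independent copy of $y$. Then
$$\mathbb E\Gamma^2=2\big(\mathbb EP_y^2-\|x-\mathbb E\Phi_y\|^2\big)\ge P^2.$$
From $\Gamma\le4P$, $P\ge c$ and (3), we have $\partial_\tau\Gamma^2\ge c\Gamma^2/P$. Therefore
$$\mathbb E\langle\Phi_y-x,\partial_\tau\Phi_y\rangle=\tfrac14\mathbb E\,\partial_\tau\Gamma^2+\langle\mathbb E\Phi_y-x,\mathbb E\,\partial_\tau\Phi_y\rangle\ge cP-\frac{CP}{\sqrt\Lambda}\ge\frac{2P}\Lambda,$$
and $v=(-1,0)$ works. ∎

#### Proof of Lemma 2

**Transfer.** Let $U$ be a function on $\mathbb R\times\Omega$ that changes by at most $C\Lambda$ per unit length. For $z=(s,\tau,x)$, write $\pi(z)=(s,\pi(\tau,x))$. Then $U\circ\pi$ is $\Lambda^3$-Lipschitz. On the slab $0\le\tau\le H$, define
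$$h_1=\min_{y\in Y}\{U(s,\tau,y)+2\Lambda^5P_y\},\qquad h_2=U\circ\pi+\Lambda^5P+1,\qquad h=\min\{h_1,h_2\}.$$
Lemma 5(ii) gives $|U(s,\tau,y)-U(\pi(z))|\le\Lambda^3P_y$. It follows that every minimizer in $h_1$ has $P_y\le\frac32P$, and that $|h_1-U\circ\pi-2\Lambda^5P|\le\Lambda^3P$. Hence
$$h=h_1\ \text{ if }P\le\Lambda^{-6},\qquad h=h_2\ \text{ if }P\ge\Lambda^{-4}.\tag{4}$$

Each $P_y$ is $2\Lambda$-Lipschitz, so $h$ is $5\Lambda^6$-Lipschitz on the slab. Let $\bar z$ be the projection of $z$ onto the slab, and extend $h$ by $h(z)=h(\bar z)+5\Lambda^6\|z-\bar z\|$. The extension is $\Lambda^7$-Lipschitz. It equals $\min_{\tau'\in[0,H]}\{h(s,\tau',x)+5\Lambda^6|\tau-\tau'|\}$, so
$$h(z+v)-h(z)\le h(\bar z+v)-h(\bar z)\quad\text{whenever }\bar z+v\text{ is in the slab.}\tag{5}$$

**Smoothing.** Define
$$\mathcal F[U](z)=\sup_a\inf_{a'}\Big\{h(z+a+a')+\tfrac14\Lambda^{24}\|a'\|^2-\tfrac12\Lambda^{24}\|a\|^2\Big\}.$$
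The optimal $a$ and $a'$ have norm at most $4\Lambda^{-17}$. Thus $\mathcal F[U]$ is $\Lambda^7$-Lipschitz and within $1$ of $h$. With $\rho=\Lambda^{-16}$, we also have the following comparison principle.

> (∗) If two $\Lambda^7$-Lipschitz functions satisfy $h\le h'+\beta$ on $B(z,\rho/2)$ for a constant $\beta$, then their smoothed versions satisfy the same inequality at $z$.

Lasry and Lions (1986) show that an inf-convolution with $\|\cdot\|^2/(2t)$, followed by a sup-convolution with $-\|\cdot\|^2/t$, has a $(2/t)$-Lipschitz gradient. They state this for bounded uniformly continuous functions, and locality extends it to Lipschitz ones. So $\mathcal F[U]$ is $\Lambda^{24}$-smooth.

**The objects.** Set
$$F_\theta=\mathcal F\big[\max\{U_\theta,-\Lambda^2J/2\}\big],\qquad z_0=(0,0,\Phi(0,0)).$$
Write $\pi(\bar z)=(s,\tau',y')$. Put $z$ in $W_\theta$ if $y'$ is not ordinary for $\theta$. Let $k(z)=k(\tau')$, and let $g_{\pm1}(z)$ be the gradient at $z$ of $\mathcal F[U_{\pm\mathbf e_k}]$, where $k=k(z)$.

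Property (a) holds because $h(z_0)=0$ and $h\ge-\Lambda^2J/2$. Property (b) is (1). For (d), two points with distinct nonzero indices have values of $\tau'$ at least $\Lambda/3$ apart, so they are at distance at least $1/3$. The rest of (d) is immediate.

It remains to prove (c). Fix $z_*\notin W_\theta$, and let $\omega_0=\pi(\bar z_*)$ and $k=k(z_*)$. Let $Z$ be the set of points of the slab within $\rho$ of $\bar z_*$. By Lemma 4(i), the truncation of $U_\theta$ is inactive within distance $1$ of $\omega_0$.

**The gradient depends on one bit.** By (4), the value of $h$ at $z\in Z$ uses $U$ only at $\pi(z)$ and, when $P<\Lambda^{-4}$, at the points $(s,\tau,y)$ with $P_y\le\frac32P$. By Lemma 5(ii), all these points are within distance $1$ of $\omega_0$.

Lemma 4(ii) and (∗) then show that $F_\theta-\mathcal F[U_{\theta_k\mathbf e_k}]$ has oscillation at most $C\Lambda e^{-\Lambda/3}$ on $B(z_*,\rho/2)$. This difference is $2\Lambda^{24}$-smooth. For every $0<t\le\rho/2$, its gradient at $z_*$ therefore has norm at most
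$$C\Lambda e^{-\Lambda/3}/t+\Lambda^{24}t.$$
Taking $t=e^{-\Lambda/6}$ makes this at most $e^{-\Lambda/7}$.

**The gradient is large.** We will find $v$ with $\|v\|\le2\Lambda$ such that, for all $z\in Z$ and all small $t>0$, the point $z+tv$ lies in the slab and
$$h(z+tv)\le h(z)-t\Lambda^{-3}/2.\tag{6}$$
By (5), this inequality extends to all $z\in B(z_*,\rho)$. Integrating along lines, it holds for all $z\in B(z_*,\rho/2)$ and $t\le\rho/(4\Lambda)$. Then (∗) gives $\langle\nabla F_\theta(z_*),v\rangle\le-\Lambda^{-3}/2$, so
$$\|\nabla F_\theta(z_*)\|\ge\Lambda^{-4}/4>\Lambda^{-5}.$$

*Case $P(\bar z_*)\le\Lambda^{-12}$.* On $Z$ we have $P\le2\Lambda^{-12}$ and $h=h_1$. If $y$ is a minimizer at $z$, then $\omega=(s,\tau,y)$ is within $4\Lambda^{-11}$ of $\omega_0$. Take $(v_s,v_\tau,v_y)$ from Lemma 4(iii), and set
$$v=\big(v_s,\ v_\tau,\ D\Phi(\tau_0,y_0)[v_\tau,v_y]\big).$$
Use $y+tv_y$ as a competitor in $h_1(z+tv)$. The term $U$ decreases by at least $t\Lambda^{-3}$. By Lemma 5(i), the penalty increases by at most $2\Lambda^5\cdot C\Lambda\cdot\Lambda^{-11}t\le C\Lambda^{-5}t$. This gives (6).

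*Case $P(\bar z_*)>\Lambda^{-12}$.* Take $v$ from Lemma 5(iii) at $\bar z_*$, with $v_s=0$. The conditions on $v_\tau$ keep $z+tv$ in the slab.

Between $\bar z_*$ and $z\in Z$, each $P_y$ changes by at most $2\Lambda^{-15}$. So every $y$ with $P_y(z)\le\frac32P(z)$ satisfies $P_y(\bar z_*)\le2P(\bar z_*)$. On $Z$, the Hessian of $P_y$ has norm at most $C\Lambda^2/P_y+\Lambda\le C\Lambda^{14}$. For these $y$, it follows that
$$\partial_vP_y(z)\le-1/\Lambda+C\Lambda^{-2}\le-1/(2\Lambda).$$
Hence both $h_1$ and $h_2$ have upper right derivative at most $\Lambda^3-\Lambda^4/2\le-1$ along $v$. This gives (6). ∎

#### Proof of Lemma 3

Take a smooth $1$-periodic function $\varphi$ with mean zero, $|\varphi|\le1$ and $|\varphi'|\le5/q$, such that $\varphi'=-1$ on at least a fraction $1-q/2$ of each period. Let $\beta$ be a smooth cutoff with values in $[0,1]$, periodic with the grid. Choose it to vanish near the faces of each cube, and to equal $1$ on a concentric open cube of relative volume $1-q/2$.

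With $\xi_0$ uniform on $[0,1]$ and independent of the grid, define
$$f(z,\xi)=F(z)+\lambda\,\beta(z)\,\varphi\!\left(\frac{F(z)-\langle g([z]),z\rangle}\lambda+\xi_0\right),$$
where $\lambda>0$ is small enough that $\lambda\|\nabla\beta\|\le\delta$. Then
$$\nabla f=\nabla F+\beta\varphi'\cdot\big(\nabla F-g([z])\big)+\lambda\varphi\,\nabla\beta.$$
Averaging over $\xi_0$ gives the two identities. Since $\|\nabla F(z)-g([z])\|\le2\delta$, the noise has norm at most $10\delta/q+\delta\le11\delta/q$. With probability at least $1-q$, the point $z$ lies in the inner cube and $\varphi'=-1$. In that case $\nabla f(z,\xi)=g([z])$. ∎

## C Remaining Lower Bounds

We again work in the limit model of Section B.1.

### C.1 Proof of Corollary 2

The upper bounds are Theorem 1 with $M=1$ and $m=2$, and Corollary 1.

For the lower bounds, we first use a standard two-point argument. The losses
$$F_\pm(x)=\tfrac L2\big(x\mp2\sqrt\varepsilon/L\big)^2$$
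have initial gap $2\varepsilon/L\le\Delta_0$ at $x_0=0$, and have no common $\varepsilon$-stationary point. Let the Byzantine clients act as honest clients of the other loss.

The two resulting experiments have divergence at most $QD(\alpha,1-\alpha)\le CQ\eta^2$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-CQ\eta^2}$. Success with probability $0.9$ thus requires $Q\ge c/\eta^2$, for every $M$.

We may assume $Q\le T/\eta^2$, so that $\Lambda=O(\ln(KT(1+\varepsilon/\sigma^2)/\eta))$. If $T<6\Lambda^{37}$, the bound $Q\ge c/\eta^2$ already proves both claims. Otherwise, Theorem 2 gives $I_M(\alpha)Q\ge T/(2\Lambda^{36})$. Since $I_1(\alpha)=4\eta^2$ and $I_2(\alpha)\le3$, the claims follow. ∎

### C.2 Proof of Theorem 3

Rescale so that $L=\varepsilon=1$ and $\Delta_0=T$. Let $w=\lfloor\sqrt T/6\rfloor$, which we may assume positive. For $\theta$ uniform in $\mathbb Z/w\mathbb Z$, define $F_\theta$ on $\mathbb R$ by $F_\theta(0)=0$ and
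$$F_\theta'(x)=-2+\sum_{j\equiv\theta\ (\mathrm{mod}\ w)}\big(6w-|x-18wj|\big)_+.$$
This function is $1$-smooth. Its derivative has period $18w^2$ and integrates to $-36w^2+36w^2=0$ over a period. So $F_\theta$ is periodic, and its oscillation is at most $36w^2\le T$.

Call $\{x:|x-18wj|<6w\}$ the $j$-th *slot*. Every point with $|F_\theta'|\le1$ lies in a slot with $j\equiv\theta$. Each model is therefore $\varepsilon$-stationary for at most one $\theta$.

Fix a task, and consider its *default* transcript, obtained when every gradient equals $-2$. Each default run moves by at most $1/8$, and distinct slots are at least $6$ apart. So the default transcript meets at most $M$ slots. Unless $\theta$ is the residue of one of them, the honest transcript is the default one.

As $\theta$ varies, the honest transcript thus ranges over a set $\mathcal T$ of at most $M+1\le1/\alpha$ elements, and this set depends only on the task. Let each Byzantine client answer according to
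$$\frac{\mathrm{Unif}(\mathcal T)-\alpha\,\delta_{\text{honest transcript}}}{1-\alpha},$$
which is a probability distribution. Every answer is then uniform on $\mathcal T$, so the output list is independent of $\theta$. It contains an $\varepsilon$-stationary point with probability at most $\ell/w$. Hence $\ell\ge w/2$. ∎
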